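# A Short Proof of Györfi's Rate of Convergence for $k_n$-NN Estimates and Classification Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*—Györfi's rate of convergence for $k_n$-NN regression and classification is derived from one counting lemma and Chebyshev's inequality, for an arbitrary distribution of the observations and with ties broken by indices.**

## Introduction

Györfi [1] found a rate of convergence for the $k_n$-nearest-neighbor ($k_n$-NN) regression estimate under a second moment condition and a condition on averages of the regression function over balls. His proof splits the error into three terms. It uses the consistency theorem of Stone [2], a moment argument and a differentiation result of Devroye [3], and the de Moivre–Laplace theorem. One of its steps can fail when distances are tied (see the closing Remark).

The closest later argument is that of Chaudhuri and Dasgupta [4], who treat binary labels. They attach auxiliary uniform variables to the sample and find the conditional law of the neighbors in the enlarged space. They then compare its balls with ordinary balls and apply a binomial tail bound. The shortest route to Györfi's theorem that we know from the literature adds two more tools to theirs: Stone's inequality for the unbounded response, and a lower bound on the probabilities of small balls. The rates of Györfi and Weiss [5] and the analysis of neighbor selection by Györfi, Pestov, Walk, and Weiss [6] assume that ties have probability zero.

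We give a self-contained proof of the full theorem. Each response is centered at the mean over a ball determined by the *other* observations. The centered terms are orthogonal, with or without ties, and a single count bounds both their variances and the nearest neighbor distance. No randomization, law of order statistics, binomial estimate, small ball bound, or differentiation theorem is needed. The count is a version of Stone's cone argument and is proved below. Our contribution is the centering and the reduction of the whole theorem to this count.

## $k_n$-NN Regression Estimate

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $R^d\times R$. Write $\mu$ for the law of $X$ and $m(z)=\boldsymbol E(Y\mid X=z)$. Seen from a point $z$, we say that $X_j$ *precedes* $X_i$ if it is closer to $z$, or if it is equally close and $j<i$. The estimate $m_n(z)$ is the average of the $Y_i$ belonging to the first $k_n$ points in this order.

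Let $S_{z,r}$ be the ball with center $z$ and radius $r$. For a Borel set $B$ put

$$\bar m(B)=\frac1{\mu(B)}\int_B m\,d\mu ,$$

with $\bar m(B)=0$ if $\mu(B)=0$.

*Theorem (Györfi [1]):* Let $\boldsymbol EY^2<\infty$ and

$$k_n\to\infty,\qquad k_n/n\to0. \tag{1}$$

Let $\alpha>0$ and a real function $K$ be such that, for $\mu$-almost all $z$,

$$|\bar m(S_{z,r})-m(z)|\le K(z)r^\alpha\qquad\text{for all } r>0. \tag{2}$$

Then, whenever $a_n\to0$,

$$a_n\min\left\{\sqrt{k_n},\,(n/k_n)^{\alpha/d}\right\}|m_n(X)-m(X)|\to0\quad\text{in probability.} \tag{3}$$

It does not matter whether $S_{z,r}$ is open or closed. Every nonempty open or closed ball centered at $z$, including $\{z\}$, is a monotone limit of balls $S_{z,r}$ with rational $r>0$. Thus (2) for rational radii implies (2) for all such balls of positive measure. In particular, we may take $K$ measurable, by replacing it with the supremum of $r^{-\alpha}|\bar m(S_{z,r})-m(z)|$ over rational $r>0$.

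For $k_n$ of order $n^{2\alpha/(2\alpha+d)}$, the resulting rate is $n^{-\alpha/(2\alpha+d)}$.

## $k_n$-NN Decision Rule

Now let the response be a label $\Theta\in\{1,\dots,M\}$, and let $Z^n$ denote the sample. Put $P_i(z)=\boldsymbol P(\Theta=i\mid X=z)$, and let $P_{i,n}$ be its $k_n$-NN estimate. The rule $g_n(z)$ chooses the smallest $i$ maximizing $P_{i,n}(z)$. Its conditional error probability and that of the Bayes rule are

$$L_n(X)=\boldsymbol P(g_n(X)\ne\Theta\mid X,Z^n)=1-P_{g_n(X)}(X),\qquad L^*(X)=1-\max_iP_i(X).$$

If $b$ maximizes $P_i(X)$ and $g=g_n(X)$, then $P_{g,n}(X)\ge P_{b,n}(X)$, so

$$0\le L_n(X)-L^*(X)=P_b(X)-P_g(X)\le\sum_{i=1}^M|P_{i,n}(X)-P_i(X)|. \tag{4}$$

Applying the Theorem to the $M$ class indicators gives the classification result of [1].

*Corollary:* If (1) holds and each $P_i$ satisfies (2), with its own function $K_i$ and a common $\alpha$, then, whenever $a_n\to0$,

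$$a_n\min\left\{\sqrt{k_n},\,(n/k_n)^{\alpha/d}\right\}|L_n(X)-L^*(X)|\to0\quad\text{in probability.}$$

## Proof

Fix $1\le k<n$. Define

$$B_i(z)=\{x:\ X_i,\text{ if moved to }x,\text{ would be among the $k$ nearest neighbors of }z\}.$$

Explicitly, let $X_l$ be the $k$th nearest neighbor of $z$ among the $X_j$, $j\ne i$. Then $B_i(z)$ is the ball with center $z$ and radius $\|X_l-z\|$, closed if $i<l$ and open if $i>l$. It does not depend on $(X_i,Y_i)$.

Partition the compact set $\{u:\|u\|=1\}\cup\{0\}$ into $\gamma=\gamma(d)<\infty$ classes of diameter less than one. The origin is necessarily alone in its class.

The following lemma rests on Stone's argument [2]. Without ties it amounts to the bound on the neighbor-selection density in [6], and a deterministic overlap bound of the same kind appears in [7]. For earlier volume arguments on nearest neighbor distances, see [8, ch. 2].

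*Lemma:* For every finite Borel measure $\nu$ on $R^d$,

$$\sum_{i=1}^n\boldsymbol E\,\nu(B_i(X))\le\gamma k\,\nu(R^d). \tag{5}$$

*Proof:* Both $X$ and $X_i$ have law $\mu$ and are independent of $(X_j)_{j\ne i}$, so $\boldsymbol E\nu(B_i(X))=\boldsymbol E\nu(B_i(X_i))$. It therefore suffices to show that each point $x$ lies in at most $\gamma k$ of the balls $B_i(X_i)$.

Write $X_i=x+t_iu_i$, where $t_i=\|X_i-x\|$, and $u_i=0$ if $t_i=0$. Suppose that $u_i$ and $u_j$ are in the same class and that $X_j$ precedes $X_i$ as seen from $x$. Then either $X_j=X_i=x$ and $j<i$, or $0<t_j\le t_i$ and

$$\|X_j-X_i\|\le(t_i-t_j)+t_j\|u_i-u_j\|<t_i=\|x-X_i\|.$$

In both cases, seen from $X_i$, the point $X_j$ precedes a point placed at $x$ with index $i$. So if $x\in B_i(X_i)$, there are fewer than $k$ such $j$. That is, $X_i$ is among the first $k$ points of its class as seen from $x$. At most $\gamma k$ indices have this property. ∎

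*Proof of Theorem:* Write $k=k_n$, and take $n$ so large that $k+1<n$. Let $B_i=B_i(X)$, and let $\chi_i$ be the indicator of $\{X_i\in B_i\}$. Thus $\chi_i=1$ exactly for the $k$ nearest neighbors of $X$. For these indices, the point $X_l$ defining $B_i$ is the $(k+1)$st nearest neighbor of $X$ in the whole sample. Denote its distance from $X$ by $D$. With

$$\xi_i=\chi_i\,(Y_i-\bar m(B_i))$$

we have

$$m_n(X)-m(X)=\frac1k\sum_{i=1}^n\xi_i+\frac1k\sum_{i=1}^n\chi_i\,(\bar m(B_i)-m(X)).$$

Let $\boldsymbol E_i$ denote integration over $(X_i,Y_i)$ with all other variables, and hence $B_i$, held fixed. Since $\boldsymbol E_i\chi_i=\mu(B_i)$, almost surely $\mu(B_i)>0$ whenever $\chi_i=1$. Therefore (2) gives

$$|m_n(X)-m(X)|\le\Big|\frac1k\sum_{i=1}^n\xi_i\Big|+K(X)D^\alpha\quad\text{a.s.} \tag{6}$$

We bound the two terms by two choices of $\nu$ in the Lemma.

For the first term take $\nu(A)=\boldsymbol E(Y^2;\,X\in A)$. By the definition of $\bar m$,

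$$\boldsymbol E_i\xi_i=0,\qquad \boldsymbol E_i\xi_i^2=\nu(B_i)-\mu(B_i)\bar m(B_i)^2\le\nu(B_i).$$

Let $j\ne i$. While $X_i$ moves inside $B_i$, neither the set of indices of the $k$ nearest neighbors nor the $(k+1)$st neighbor changes. Together with $X$ and $Y_j$, these determine $\xi_j$. Thus, as a function of $(X_i,Y_i)$, the variable $\xi_j$ is constant on $\{X_i\in B_i\}$, and $\xi_i$ vanishes off this set. Hence $\boldsymbol E_i(\xi_i\xi_j)=0$, and the Lemma yields

$$\boldsymbol E\Big(\frac1k\sum_{i=1}^n\xi_i\Big)^2\le\frac1{k^2}\sum_{i=1}^n\boldsymbol E\,\nu(B_i)\le\frac{\gamma\,\boldsymbol EY^2}{k}. \tag{7}$$

For the second term let $T,r>0$, take for $\nu$ the Lebesgue measure on $S_{0,T+r}$, and use the Lemma with $k+1$ in place of $k$. All its $n$ balls have radius at least $D$, because deleting a point cannot bring the $(k+1)$st neighbor closer. If $\|X\|\le T$ and $D>r$, each of them contains $S_{X,r}$, which lies in $S_{0,T+r}$. Hence

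$$n\,r^d\,\boldsymbol P(\|X\|\le T,\ D>r)\le\gamma(k+1)(T+r)^d. \tag{8}$$

Choose $r=T^2(k/n)^{1/d}$. By (6)–(8), Chebyshev's inequality, and $k+1\le2k$,

$$\begin{aligned}
&\boldsymbol P\left(|m_n(X)-m(X)|>\frac T{\sqrt k}+T^{1+2\alpha}\Big(\frac kn\Big)^{\alpha/d}\right)\\
&\qquad\le\frac{\gamma\,\boldsymbol EY^2}{T^2}+2\gamma\left(\frac1T+\Big(\frac kn\Big)^{1/d}\right)^d+\boldsymbol P\big(\max\{\|X\|,K(X)\}>T\big).
\end{aligned}\tag{9}$$

Outside the event on the left, the quantity in (3) is at most $|a_n|(T+T^{1+2\alpha})$ in absolute value, and this tends to zero for fixed $T$. The right side of (9) tends to zero when first $n\to\infty$ and then $T\to\infty$. This proves (3). ∎

*Remark:* It matters that each index has its own ball, open or closed. Inequality (11) of [1] uses the single ball $S_{X,D}$. It asserts that the average of $m$ over the neighbors differs from $\bar m(S_{X,D})$ by a term with second moment $O(1/k)$. This can fail under the hypotheses of the Theorem.

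Let $X=0$ with probability $1/2$, let $X$ be uniform on $(0,1]$ otherwise, and let $Y$ be the indicator of $\{X=0\}$. Then (2) holds with $\alpha=1$, $K(0)=1$, and $K(z)=1/z$ for $z>0$. Take $k=\lfloor n^{2/3}\rfloor$ and condition on $k/(4n)\le X\le k/(2n)$, an event of probability $k/(8n)$. By Chebyshev's inequality, with conditional probability tending to one, between $k/8$ and $3k/4$ sample points lie in $(0,2X)$ and more than $k$ lie at $0$.

In that case $D=X$, and the average of $m$ over the neighbors lies in $[1/4,7/8]$. However, $\bar m(S_{X,D})$ equals $0$ for the open ball and $1/(1+2X)\to1$ for the closed ball. The second moment is therefore at least a constant times $k/n$, which is not $O(1/k)$. Inequality (7) holds in this example, as it does whenever $\boldsymbol EY^2<\infty$.
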